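# The Kernel Complexity of Large-Margin Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many black-box kernel evaluations are needed to compete with a Support Vector Machine, as a function of its norm, its loss and the desired accuracy. The lower bounds hold for adaptive algorithms and predictors of any form, even when only one label must be predicted and the kernel is Gaussian. In particular, the kernel Perceptron is optimal on separable data.

## 1 Introduction

Suppose that some predictor of norm $R$ has expected hinge loss $\mathcal L^*$. Cotter, Shalev-Shwartz and Srebro (2012) showed that their Stochastic Batch Perceptron (SBP) reaches classification error $\mathcal L^*+\epsilon$ with

$$\tilde O\left(\left(\frac{\mathcal L^*+\epsilon}{\epsilon}\right)^3\frac{R^4}{\epsilon}\right)\tag{1.1}$$

kernel evaluations. They asked whether every black-box method needs this many. We answer the question in three parts, each up to logarithmic factors.

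- In their main regime, $\epsilon=\Omega(\mathcal L^*)$, the answer is yes. Every method needs $R^4/\epsilon$ evaluations, even on separable data.
- If the goal is *hinge loss* $\mathcal L^*+\epsilon$, the whole of Equation 1.1 is the correct complexity, including the cubic factor.
- For classification error with $\epsilon\ll\mathcal L^*$, the answer is no. The correct complexity is $R^4/(\mathcal L^*+\epsilon)$.

The lower bounds are our main contribution. Earlier bounds concern the coefficients of a near-optimal solution on a given training set (Section 4). They leave open whether a learner could predict well without finding such coefficients. Our learner may use unlimited labeled data, see the test point before training, and process kernel values in any way.

The main tool is a theorem on adaptive queries to a random Gram matrix. Although such a matrix has low rank, we show that it hides a weak signal almost as well as independent noise does.

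## 2 Setup and Formulations

A problem consists of a kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $K(x,x)\le1$ and a distribution over examples $(x,y)$ with $y\in\{\pm1\}$. We assume that some $u$ with $\|u\|\le R$ satisfies $\mathbb E\,\ell(y\langle u,\Phi(x)\rangle)\le\mathcal L^*$, where $\ell(a)=\max(0,1-a)$.

Let $(x_i,y_i)_{i\ge0}$ be independent examples, with $x_0$ the test point. A randomized learner knows $R,\mathcal L^*,\epsilon$ and sees $y_1,y_2,\dots$ for free. It accesses the points only by adaptively requesting values $K(x_i,x_j)$ with $i,j\ge0$. It then outputs a real number $\hat y$. Its *budget* is the worst-case number of requests, which covers both training and one prediction.

Let $Q_{\rm hinge}$ be the least budget with which a learner can guarantee $\mathbb E\,\ell(y_0\hat y)\le\mathcal L^*+\epsilon$ on every problem. Define $Q_{0/1}$ in the same way for $\Pr\{y_0\hat y\le0\}$. A guarantee with confidence $1-\epsilon$ implies one in expectation, after clipping $\hat y$ to $[-1,1]$ and changing $\epsilon$ by a constant factor.

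**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$ such that, whenever $\mathcal L^*\geq 0$, $\epsilon>0$, $\mathcal L^*+\epsilon\le c_0$ and $R\ge C_0\log^3(1/\epsilon)$,*

$$Q_{\rm hinge}=\tilde\Theta\left(\left(\frac{\mathcal L^*+\epsilon}{\epsilon}\right)^3\frac{R^4}{\epsilon}\right),\qquad Q_{0/1}=\tilde\Theta\left(\frac{R^4}{\mathcal L^*+\epsilon}\right).$$

*The upper bounds hide only constants, and the lower bounds hide a factor $O(\log^{10}(R/\epsilon))$. The lower bound on $Q_{0/1}$ holds on separable problems. Both lower bounds hold for the linear kernel and for the Gaussian kernel of any bandwidth.*

## 3 The Lower Bound

### 3.1 Warmup: Hidden Responses

We begin with an informal picture. An example has a covariate $v\in\{\pm1\}^d$ and a scalar *response* $t$. Its label is the sign of $t-\langle\theta,v\rangle$ for an unknown $\theta$. Most examples lie far from the boundary, and their responses are independent of $\theta$. A fraction $\rho$ are *informative* and lie close to it.

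We append a long random vector, the *mask*, to each example. This keeps $R^2=\tilde O(d)$, but adds a term of size about $\sqrt d$ to each product $t_it_j$. Reading one response should then cost about $d$ evaluations, and so should recognizing an informative example. Since about $d$ informative examples are needed, we expect a total cost of $d^2/\rho$.

The difficulty is that the added terms are strongly dependent. With $\tilde O(d^2)$ evaluations a learner can build a basis for the entire feature space, and use it to choose later queries. The rest of this section shows that this does not help.

### 3.2 The Masking Theorem

Fix integers $n,d$, with $n$ large, and put

$$\Lambda=10\ln n,\qquad M=10\sqrt\Lambda,\qquad\beta=\sqrt{\Lambda/d}.$$

Let $D=2^J$ be the largest power of two not exceeding $c_1d/\Lambda^4$, where $c_1$ is a small absolute constant.

There are at most $n$ vertices. Vertex $i$ has known parameters $\rho_i\le\rho$, $|t_i^0|\le M$, $|\mu_i|\le M$ and $|b_i|\le\beta$. Under the law $P_s$, the vertices are generated independently as follows.

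- With probability $\rho_i$, vertex $i$ joins the informative set $I$ and has $t_i\sim N(\mu_i+sb_i,M^{-2})$. Otherwise $t_i=t_i^0$.
- It receives masks $\zeta_i^k=a_i^k+g_i^k$ for $k=1,\dots,J$. All the $a_i^k$ and $g_i^k$ are independent standard Gaussian vectors in $\mathbb R^d$.

A query to a pair $i\ne j$ returns

$$W_{ij}=t_it_j+\sum_{k=1}^J\langle\zeta_i^k,\zeta_j^k\rangle .$$

**Theorem 3.1.** *There are absolute constants $c_2,C_2>0$ with the following property. Suppose that $C_2\Lambda^5\le d\le n$, $\rho\ge1/n$ and $\rho Q\le c_2d^2/\Lambda^8$. Then every algorithm that makes at most $Q$ adaptive queries and outputs $\psi\in[0,1]$ satisfies*

$$\mathbb E_0\psi\le2\,\mathbb E_s\psi+O(1/n)\qquad\text{for all }|s|\le M.$$

We may assume that the algorithm is deterministic, never repeats a query, and is defined on arbitrary real answers. Let $G$ be the graph of queried pairs. Call a configuration *regular* if:

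1. $|t_i|\le2M$ for all $i$;
2. for each $k$, every set of at most $2D$ vectors among the $a_i^k,g_i^k$ has a Gram matrix with all eigenvalues in $[0.9d,1.1d]$.

The first lemma says that queries cannot be concentrated on informative vertices.

**Lemma 3.2 (Proof in Appendix A).** *Let $B=11\rho Q+D\Lambda$. Under $P_0$, with probability $1-O(1/n)$, the configuration is regular and*

$$|\{i\in I:\deg_G i\ge2^k\}|\le B/2^k\qquad(k=0,\dots,J).$$

Divide the queried informative vertices into a heavy set and degree classes:

$$H=\{i\in I:\deg_Gi\ge D\},\qquad U_k=\{i\in I:2^{k-1}\le\deg_Gi<2^k\}\quad(1\le k\le J).$$

On the event of Lemma 3.2, $|H|\le B/D$ and $2^k|U_k|\le2B$.

### 3.3 Moving the Masks

Condition on $I$ and the $a_i^k$. The remaining variables $\omega=((t_i)_{i\in I},g)$ have a Gaussian density $\pi_s$. We will move $\omega$ while keeping every answer unchanged. The movement may depend on the final query graph.

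**Lemma 3.3.** *Fix $s$, an event $\mathcal A$, and a symmetric matrix $\Xi$ that does not depend on $\omega$. For each graph $G$, let $T_G$ be an injective volume-preserving map on $\{\omega\in\mathcal A:G(\omega)=G\}$ such that $W(T_G\omega)+\Xi=W(\omega)$ on the edges of $G$. Put*

$$\lambda(\omega)=\ln\frac{\pi_s(T_{G(\omega)}\omega)}{\pi_0(\omega)}.$$

*Then $P_0(\mathcal A,\lambda>x)\le e^{-x}$. If $\Xi=0$, then also $\mathbb E_0[\mathbf 1_{\mathcal A}e^\lambda\psi]\le\mathbb E_s\psi$.*

*Proof.* By induction on the queries, the algorithm has the same run on $W(T_G\omega)+\Xi$ as on $W(\omega)$. The image therefore determines $G$, so the images of different maps $T_G$ are disjoint. Changing variables on each piece gives $\mathbb E_0[\mathbf 1_{\mathcal A}e^\lambda]\le1$, and Markov's inequality gives the first claim. If $\Xi=0$, the maps preserve $\psi$, and the same change of variables gives the second. ∎

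Call a matrix $\Delta$, not necessarily symmetric, *$\tau$-admissible* if its entries have magnitude at most $\tau\le1$ and its rows outside $I\setminus H$ vanish.

**Lemma 3.4 (Proof in Appendix B).** *For each $G$ and $\tau$-admissible $\Delta$ there is an injective volume-preserving map of $g$, defined on regular configurations, that lowers $W_{ij}$ by $\Delta_{ij}+\Delta_{ji}$ on every edge of $G$. The resulting change $\lambda_\Delta$ in the log-density of $g$ satisfies*

$$|\lambda_\Delta-\langle S,\Delta\rangle|\le\frac{9\tau^2}{d}\sum_k2^k\,(2\Gamma_k+|U_k|).\tag{3.1}$$

*Here $S$ is a matrix that depends on $G$ and the configuration but not on $\Delta$, the sum is over those $k$ for which $\Delta$ has a nonzero row in $U_k$, and*

$$\Gamma_k=\max_{\sigma,\sigma'\in\{\pm1\}^{U_k}}\sum_{i,j\in U_k}S_{ij}\sigma_i\sigma'_j .$$

A union bound over all query graphs would be too weak to control $\Gamma_k$. Instead we observe that a large $\Gamma_k$ would allow a move that greatly increases the density, which Lemma 3.3 makes unlikely.

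**Lemma 3.5.** *Let $\Delta^\circ_{ij}=b_ib_j/\beta^2$ for $i,j\in I\setminus H$, with all other entries zero. Under $P_0$, with overall probability $1-O(1/n)$, the event of Lemma 3.2 holds and:*

*(a) $|\lambda_\Delta-\langle S,\Delta\rangle|\le126\,\tau^2\Lambda^2B/d$ for every $\tau$-admissible $\Delta$;*

*(b) $|\langle S,\Delta^\circ\rangle|=O(\Lambda B/D)$.*

*Proof.* Fix $k$, a set $V$ of $m\ge1$ vertices, and signs $\sigma,\sigma'\in\{\pm1\}^V$. Let $\Delta_{ij}=\sigma_i\sigma'_j$ on $V\times V$ and zero elsewhere. Apply Lemma 3.3 to the maps of Lemma 3.4, with $s=0$, $\Xi=\Delta+\Delta^T$ and $\mathcal A=\{\text{regular},\,U_k=V\}$. This gives

$$P_0(\mathcal A,\lambda_\Delta>m\Lambda)\le n^{-10m}.$$

For each $m$ there are at most $J(4n)^m$ choices. With probability $1-O(1/n)$, none of these events occurs. Now take $V=U_k$ and the maximizing signs in Equation 3.1:

$$\Gamma_k-\frac{9D}{d}(2\Gamma_k+|U_k|)\le|U_k|\Lambda .$$

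Since $D\le d/36$, we get $\Gamma_k\le3\Lambda|U_k|$. Substituting into Equation 3.1, with $2^k|U_k|\le2B$ and $J\le\Lambda$, proves (a).

For (b), fix a candidate $H_0$ for the heavy set. On $\{H=H_0\}$, the matrices $\pm\Delta^\circ$ are fixed and $1$-admissible. Apply Lemma 3.3 with $x=(|H_0|+1)\Lambda$ and take a union bound over $H_0$. With probability $1-O(1/n)$, both $\lambda_{\pm\Delta^\circ}$ are at most $(|H|+1)\Lambda$. By (a),

$$|\langle S,\Delta^\circ\rangle|\le(B/D+1)\Lambda+126\Lambda^2B/d=O(\Lambda B/D).\qquad∎$$

### 3.4 Putting It Together

*Proof of Theorem 3.1.* Let $|s|\le s_1:=10\Lambda M$. In a regular configuration, replace $t_i$ by $t_i+sb_i$ for every $i\in I\setminus H$. This raises $t_it_j$ by $\Delta_{ij}+\Delta_{ji}$, where

$$\Delta_{ij}=s\,b_it_j\mathbf 1\{i\in I\setminus H\}+\tfrac12s^2\beta^2\Delta^\circ_{ij}.$$

This matrix is admissible with $\tau=3M\beta|s|$, which is at most $1$ for large $C_2$. Cancel the change by moving $g$ as in Lemma 3.4. For fixed $G$, the combined map translates $t$ and, for each $t$, is injective and volume-preserving in $g$. It therefore satisfies Lemma 3.3 with $\Xi=0$. Call its log-density ratio $\lambda(s)$.

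The responses in $I\setminus H$ contribute nothing to $\lambda(s)$, because they move with their means. Each $i\in H$ contributes $M^2\big(sb_i(t_i-\mu_i)-s^2b_i^2/2\big)$. The masks contribute $\lambda_\Delta$. On the event of Lemma 3.5 there is thus a random variable $Y$, not depending on $s$, such that

$$|\lambda(s)-sY|\le\kappa s^2,$$

where

$$\kappa=O\left(\frac{M^2\beta^2B}{D}+\frac{\beta^2\Lambda B}{D}+\frac{M^2\beta^2\Lambda^2B}{d}\right)=O\left(\frac{\Lambda^6B}{d^2}\right).$$

Our assumptions give $B\le(11c_2+1/C_2)\,d^2/\Lambda^8$. Choose $c_2$ small and $C_2$ large, so that $\kappa\le1/(100\Lambda M^2)$.

By Lemma 3.3, both $\lambda(s_1)$ and $\lambda(-s_1)$ are at most $\Lambda$, except with probability $2n^{-10}$. Then $s_1|Y|\le\Lambda+\kappa s_1^2\le2\Lambda$, so $|Y|\le1/(5M)$. For $|s|\le M$ it follows that

$$|\lambda(s)|\le\frac15+\frac1{100\Lambda}<\ln2$$

with probability $1-O(1/n)$. The second part of Lemma 3.3, averaged over $I$ and the $a_i^k$, gives $\mathbb E_s\psi\ge\frac12\mathbb E_0\psi-O(1/n)$. ∎

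### 3.5 Learning Runtime

We now prove the lower bounds of Theorem 2.1 for the linear kernel. Let $\phi$ be the standard normal density, and set

$$\gamma=\phi(4),\qquad c_0=\gamma/8,\qquad\rho=8(\mathcal L^*+\epsilon)/\gamma,\qquad n=\lceil(R/\epsilon)^5\rceil .$$

**Two problems.** Draw $\theta\in\mathbb R^d$ once, with independent $N(0,1/d)$ coordinates. Each example has a uniform $v\in\{\pm1\}^d$, masks as above, and an independent $\nu\sim N(1,M^{-2})$. The *standard response* for label $y$ is

$$t=\begin{cases}\langle\theta,v\rangle+y\nu&\text{with probability }\rho\text{ (informative)},\\ yM&\text{otherwise.}\end{cases}$$

- **Problem A.** Labels are uniform, all responses are standard, and $d=\lfloor R^2/(400\Lambda)\rfloor$.
- **Problem B**, used when $\epsilon\le\mathcal L^*/16$. Put $\delta=8\epsilon/\mathcal L^*\le1/2$ and $d=\lfloor R^2/(200\Lambda\delta^2)\rfloor$. The label is negative with probability $p=\mathcal L^*/(2-\delta/2)$. Positive examples have standard responses. Negative examples have $t$ uniform on $[-2,-1]$, independently of everything else.

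In both cases $C_2\Lambda^5\le d\le n$, provided $C_0$ is large.

Let $z=(t,v,\zeta^1,\dots,\zeta^J)$, $m(z)=t-\langle\theta,v\rangle$ and $r^2=5\Lambda d$. Replace $z$ by $(y,0,\dots,0)$ if $\|\theta\|>2$, if $\|z\|>r$, or if the response is standard and $y\,m(z)<1/2$. The instance is the unit vector

$$x=\left(\frac12,\ \frac z{2r},\ \sqrt{\frac34-\frac{\|z\|^2}{4r^2}}\;e\right),$$

where $e$ is a uniformly random standard basis vector of $\mathbb R^{n^4}$.

**The reference predictors.** In Problem A, the linear function $2m(z)$ has zero hinge loss. Its squared norm is at most $80r^2\le R^2$.

In Problem B, use $1+\delta m(z)$, whose squared norm is at most $4+20\delta^2r^2\le R^2$. It has no loss on positive examples. On negative examples, $\mathbb Em\le-1$ and $\mathbb Em^2\le8$. Since $\max(0,2+a)\le2+a+a^2/8$, its expected loss is at most

$$p(2-\delta+\delta^2)\le p(2-\delta/2)=\mathcal L^*.$$

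If $\|\theta\|>2$, every example has $v=0$ after replacement, and we drop $\theta$ from these predictors. Thus every $\theta$ defines a valid problem.

**Reduction to Theorem 3.1.** Suppose the learner has budget $Q\le c_2d^2/(\rho\Lambda^8)$. The label sequence is independent of $\theta$, and examples with equal labels are exchangeable. We may therefore assume that it uses only the first $2Q$ examples of each class. Including the test point, there are $4Q+1\le n$ points.

By Gaussian and Hoeffding tail bounds, with probability $1-O(1/n)$ none of these points is replaced and their vectors $e$ are distinct. At an additive cost of $O(1/n)$ in any bounded expectation, we may therefore ignore replacements and take

$$K(x_i,x_i)=1,\qquad K(x_i,x_j)=\frac14+\frac{\langle v_i,v_j\rangle+W_{ij}}{4r^2}\quad(i\ne j).$$

Put $\xi=\langle\theta,v_0\rangle$ and $\theta^\perp=\theta-\xi v_0/d$. Then $\xi$ is standard normal and independent of $\theta^\perp$ and the $v_i$. For any function $\psi\in[0,1]$ of the prediction, let $f(t,\xi)$ be its expectation given $\xi$ and $t_0=t$. This does not otherwise depend on the label or type of the test point. We claim that

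$$f(t,\xi)\le2f(t,\xi')+O(1/n)\qquad\text{for }|t|\le M,\quad|\xi|,|\xi'|\le M/2.\tag{3.2}$$

To see this, reveal $\theta^\perp$, all the $v_i$ and, in Problem B, the responses of the negative training examples. What remains is the model of Section 3.2, with

$$b_i=\langle v_i,v_0\rangle/d,\qquad\mu_i=\langle\theta^\perp,v_i\rangle+\xi b_i+y_i,\qquad s=\xi'-\xi$$

for training points with standard responses. The other points, including the test point, have $\rho_i=b_i=\mu_i=0$. The bounds $|b_i|\le\beta$ and $|\mu_i|\le M$ hold with probability $1-O(1/n)$, so Theorem 3.1 gives Equation 3.2.

**Classification error.** In Problem A take $\psi=\mathbf 1\{\hat y\le0\}$. Given that the test point is informative, the error is at least

$$\frac12\,\mathbb E_\nu\int_{-1}^1\Big[\phi(t-\nu)f(t,t-\nu)+\phi(t+\nu)\big(1-f(t,t+\nu)\big)\Big]dt .$$

With probability at least $3/4$ we have $\nu\in[1/2,3/2]$. Then both densities exceed $\gamma$, and Equation 3.2 makes the bracket at least $\gamma/3$. The overall error is thus at least

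$$\rho\gamma/4-O(1/n)=2(\mathcal L^*+\epsilon)-O(1/n)>\mathcal L^*+\epsilon .$$

So the learner fails for some $\theta$, and

$$Q_{0/1}>\frac{c_2d^2}{\rho\Lambda^8}=\Omega\left(\frac{R^4}{(\mathcal L^*+\epsilon)\Lambda^{10}}\right).$$

**Hinge loss.** The hinge loss dominates the classification error, so Problem A also settles the case $\epsilon>\mathcal L^*/16$. Otherwise use Problem B. Let $\psi$ be $(1-\hat y)/2$, clipped to $[0,1]$. The loss is at least $2\psi$ on a positive test point and at least $2(1-\psi)$ on a negative one.

Let $f_-$ and $f_+$ be the means of $\psi$ on negative and on informative positive test points. Then

$$f_-=\int_{-2}^{-1}\mathbb E_\xi f(t,\xi)\,dt,\qquad f_+\ge\mathbb E_\nu\int_{-2}^{-1}\phi(t-\nu)f(t,t-\nu)\,dt .$$

Since $\Pr\{|\xi|>M/2\}=O(1/n)$, Equation 3.2 gives $f_+\ge\frac{3\gamma}8f_--O(1/n)$. Also $(1-p)\rho\cdot\frac{3\gamma}8\ge p$. The expected loss is therefore at least

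$$2p(1-f_-)+2(1-p)\rho f_+-O(1/n)\ \ge\ 2p-O(1/n).$$

But $2p\ge\mathcal L^*(1+\delta/4)=\mathcal L^*+2\epsilon$, so again the learner fails for some $\theta$. Hence

$$Q_{\rm hinge}>\frac{c_2d^2}{\rho\Lambda^8}=\Omega\left(\frac{(\mathcal L^*)^3R^4}{\epsilon^4\Lambda^{10}}\right).\qquad∎$$

### 3.6 Including the Gaussian Kernel

Our instances are unit vectors. Consider any kernel $K(x,x')=\sum_{j\geq0}\kappa_j\langle x,x'\rangle^j$ with $\kappa_j\ge0$, $\sum_j\kappa_j\le1$ and $\kappa_1>0$. One evaluation can be simulated with one inner product. The function $\langle u,\cdot\rangle$ has norm at most $\|u\|/\sqrt{\kappa_1}$ in this kernel's Hilbert space. Both lower bounds therefore hold with $R\sqrt{\kappa_1}$ in place of $R$.

If we scale the instances by its bandwidth, the Gaussian kernel becomes $e^{\langle x,x'\rangle-1}$, for which $\kappa_1=1/e$.

## 4 Relationship to Other Methods

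**Table 1.** Kernel evaluations needed to reach loss $\mathcal L^*+\epsilon$, up to logarithmic factors.

| | Overall | $\epsilon=\Omega(\mathcal L^*)$ |
|---|---|---|
| SBP guarantee, classification | $(\mathcal L^*+\epsilon)^3R^4/\epsilon^4$ | $R^4/\epsilon$ |
| Optimal, classification | $R^4/(\mathcal L^*+\epsilon)$ | $R^4/\epsilon$ |
| Optimal, hinge loss | $(\mathcal L^*+\epsilon)^3R^4/\epsilon^4$ | $R^4/\epsilon$ |

### 4.1 The Perceptron

The upper bounds follow from the standard analysis of online gradient descent (Zinkevich, 2003) and the familiar device of randomizing the threshold. We claim no novelty for these methods.

**Lemma 4.1 (Proof in Appendix C).** *One pass of the margin Perceptron attains the upper bound on $Q_{\rm hinge}$ in Theorem 2.1. With a random bias added to its output, it attains the upper bound on $Q_{0/1}$.*

Theorem 2.1 also limits online learning. Suppose an online algorithm makes at most $m\ge1$ expected mistakes in $T\ge m/c_0$ rounds on separable data, where $R\ge C_0\log^3T$. Placing the test point in a random round gives error at most $m/T$. The algorithm therefore needs $\tilde\Omega(TR^4/m)$ evaluations. The Perceptron, with $R^2$ mistakes and $TR^2$ evaluations, meets this bound.

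### 4.2 Earlier Lower Bounds

The closest work is that of Cesa-Bianchi, Mansour and Shamir (2015). They show that a coefficient vector with small constant suboptimality in the SVM objective requires $\Omega(R^4)$ evaluations, and they leave larger budgets open. All labels in their hinge-loss instance are equal, so prediction on it is trivial. Theorem 2.1 concerns prediction itself, and supplies the dependence on $\epsilon$ and $\mathcal L^*$.

Fernández, Woodruff and Yasuda (2019) give nearly tight bounds for approximating the minimizer of kernel ridge regression, and ask for bounds on predictive performance in that setting. Clarkson, Hazan and Woodruff (2012) prove lower bounds for finding a separator when features, rather than inner products, are queried.

### 4.3 Random Gram Matrices

Brennan, Bresler and Huang (2021) study when a *fixed* set of entries of a Wishart matrix resembles independent noise. Braverman, Hazan, Simchowitz and Woodworth (2020) treat adaptive matrix-vector products, after which the unseen part of the matrix is again Wishart. Adaptive entry queries have neither property.

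Two of our ideas are borrowed. Putting the difficulty in a rare part of the distribution is classical (Ehrenfeucht et al., 1989). Moving a configuration in two opposite directions to control the first-order change in its density comes from Pfister's (1981) proof of the Mermin–Wagner theorem.

## 5 Summary and Discussion

Among black-box kernel methods, the SBP is optimal up to logarithmic factors when $\epsilon=\Omega(\mathcal L^*)$. For smaller $\epsilon$, its runtime expression is the cost of matching the reference predictor's hinge loss, while the classification guarantee can be obtained more cheaply. Nyström approximation, sparsification, nonlinear post-processing and training after seeing the test point cannot improve these rates.

Our lower bounds use high-dimensional data and a worst-case budget. They do not cover methods that read input coordinates, such as random Fourier features, or that evaluate the kernel at synthesized points. The classification upper bound uses a bias term, and we do not address bias-free predictors when $\epsilon\ll\mathcal L^*$. We have not tried to optimize the logarithmic gap.

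## A Proof of Lemma 3.2

**Regularity.** For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt m+x)$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt d/50$ and $m\le2D$, and use a union bound over the at most $J(2n+1)^{2D}$ sets. Together with a Gaussian tail bound for the $t_i$, this shows that regularity fails with probability at most $n^{-7}$.

**One vertex.** Fix $k\le J$ and a vertex $i$. Stop the algorithm when $i$ reaches degree $2^k$, or when the run ends. Let $\mathcal F_i$ contain the transcript so far and all the variables except $\mathbf 1\{i\in I\}$, $t_i$ and $g_i^1$. Put $p_i=P_0(i\in I\mid\mathcal F_i)$.

Condition on those other variables, and suppose that the vertices other than $i$ satisfy the regularity conditions. After subtracting known terms, a query $\{i,j\}$ returns

$$o_j=\alpha t_j+\langle g_i^1,\zeta_j^1\rangle,\qquad\alpha=t_i-t_i^0 .$$

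Let $N$ be the set of neighbors queried so far, and let $Z$ have rows $\zeta_j^1$ for $j\in N$. All eigenvalues of $ZZ^T$ are at least $d$. Each query is determined by earlier answers, so the likelihood ratio of the transcript under $\alpha$, relative to $\alpha=0$, is

$$L_\alpha=\exp\left(\alpha\,t_N^T(ZZ^T)^{-1}o-\frac{\alpha^2V}2\right),\qquad V=t_N^T(ZZ^T)^{-1}t_N\le\frac{4M^2D}d .$$

Write $\mathbb E^\circ$ for expectation under $\alpha=0$. We have $\mathbb E^\circ L_\alpha=1$ for every $\alpha$, and $L_\alpha^\Lambda\le L_{\Lambda\alpha}\,e^{\Lambda^2\alpha^2V/2}$. Hence

$$\mathbb E^\circ L_\alpha^\Lambda\le\exp(200c_1\alpha^2/\Lambda).$$

Given $i\in I$, the variable $\alpha$ is Gaussian with variance $M^{-2}$ and mean of magnitude at most $2M$. Let $L$ be the average of $L_\alpha$ over this law. For small $c_1$, Jensen's inequality gives $\mathbb E^\circ L^\Lambda\le2$. The event $L>2$ thus has probability at most $2^{1-\Lambda}$ if $i\notin I$, and at most $\mathbb E^\circ[L\mathbf 1\{L>2\}]\le2^{2-\Lambda}$ if $i\in I$.

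When $L\le2$, Bayes' rule gives $p_i\le2\rho$. Adding the probability of irregularity,

$$P_0(p_i>2\rho)\le n^{-6}.$$

**Counting.** List the vertices in the order in which they reach degree $2^k$, breaking ties by index. At most $2Q/2^k$ are listed. After listing a vertex, reveal whether it is informative.

Let $\mathcal G_i\subseteq\mathcal F_i$ consist of the stopped transcript and the statuses revealed before that of $i$. Then

$$\bar p_i:=P_0(i\in I\mid\mathcal G_i)\le2\rho+P_0(p_i>2\rho\mid\mathcal G_i).$$

By Markov's inequality and $\rho\ge1/n$, we have $\bar p_i\le3\rho$ except with probability $n^{-5}$.

Let $N_k$ count the listed vertices with $i\in I$ and $\bar p_i\le3\rho$. Given the past, each listed vertex is counted with probability at most $3\rho$. Therefore

$$\mathbb Ee^{N_k}\le\exp\big(3(e-1)\rho\cdot2Q/2^k\big)\le\exp(11\rho Q/2^k).$$

So $N_k\le11\rho Q/2^k+\Lambda\le B/2^k$, except with probability $n^{-10}$. A union bound over $i$ and $k$ completes the proof. ∎

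## B Proof of Lemma 3.4

For $i\in U_k$ we move only $g_i^k$. All other vectors stay fixed. Let $A_i$ and $Z_i$ be the matrices with rows $a_j^k$ and $\zeta_j^k$, where $j$ ranges over the neighbors of $i$. Let $\Delta_i$ be the corresponding part of row $i$ of $\Delta$. Run the differential equation

$$\dot g_i^k=X_i:=-A_i^T(Z_iA_i^T)^{-1}\Delta_i$$

for one unit of time, with $Z_i$ evaluated at the current masks.

**The flow exists.** By regularity, $\|A_i\|\le\sqrt{1.1d}$, and initially the least singular value of $Z_iA_i^T$ is at least $0.8d$. It stays above $d/2$ as long as $Z_i$ has moved by at most $\sqrt d/4$ in Frobenius norm. While this holds for all moving vertices,

$$\|X_i\|\le w_k:=3\tau\sqrt{2^k/d}\qquad(i\in U_k).$$

In unit time, each $Z_i$ therefore moves by at most $\sqrt D\cdot3\sqrt{D/d}<\sqrt d/4$. So the solution exists on $[0,1]$ and obeys these bounds throughout.

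**It has the required effect.** By construction, $\langle X_i,\zeta_j^k\rangle=-\Delta_{ij}$ for every neighbor $j$ of $i\in U_k$. Thus $\dot W_{ij}=-\Delta_{ij}-\Delta_{ji}$ on every edge.

The graph has no loops, so $X_i$ does not depend on $g_i^k$. The vector field is therefore divergence-free. It is also smooth along these trajectories. Its time-one map is injective by uniqueness of solutions, and preserves volume by Liouville's theorem.

**The density.** From here on, $g$, $\zeta$ and $Z_i$ denote initial values. Let $h_i(q)$ be the displacement of $g_i^k$ at time $q$, and put $h_i=h_i(1)$. Then $\|h_i(q)\|\le w_k$. For $i\in U_k$, define row $i$ of $S$ on the neighbors of $i$ by

$$S_i=(A_iZ_i^T)^{-1}A_ig_i^k,$$

and set all other entries of $S$ to zero. Since $h_i$ lies in the row space of $A_i$,

$$\langle g_i^k,h_i\rangle=\sum_jS_{ij}\langle\zeta_j^k,h_i\rangle .$$

Only vertices of $U_k$ move in block $k$. Integrating the equation satisfied by $X_i$ gives, for each neighbor $j$,

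$$\langle\zeta_j^k,h_i\rangle=-\Delta_{ij}-\mathbf 1\{j\in U_k\}\int_0^1\langle X_i(q),h_j(q)\rangle\,dq .$$

The Gaussian log-density changes by $-\langle g_i^k,h_i\rangle-\|h_i\|^2/2$ at each moving vertex. Summing,

$$\lambda_\Delta=\langle S,\Delta\rangle+\sum_k\int_0^1\sum_{i,j\in U_k}S_{ij}\langle X_i(q),h_j(q)\rangle\,dq-\frac12\sum_i\|h_i\|^2 .$$

Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979), states that for any real matrix $S$ and vectors $p_i,p'_j$ of norm at most $1$,

$$\Big|\sum_{i,j}S_{ij}\langle p_i,p'_j\rangle\Big|\le2\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}S_{ij}\sigma_i\sigma'_j .$$

The $k$th integral is thus at most $2w_k^2\Gamma_k$ in magnitude, and $\sum_{i\in U_k}\|h_i\|^2\le w_k^2|U_k|$. A class in which $\Delta$ has no nonzero row does not move. This proves Equation 3.1. ∎

## C Proof of Lemma 4.1

Start at $w_1=0$ and process $T$ examples with step size $\eta\le1$. If $y_i\langle w_i,\Phi(x_i)\rangle<1$, set $w_{i+1}=w_i+\eta y_i\Phi(x_i)$. Otherwise set $w_{i+1}=w_i$. Let $m$ be the number of updates. Telescoping $\|w_i-u'\|^2$ gives, for any $u'$,

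$$\sum_{\text{updates}}y_i\langle u'-w_i,\Phi(x_i)\rangle\le\frac{\|u'\|^2}{2\eta}+\frac{\eta m}2 .$$

Let $L_u$ and $L_w$ be the total hinge losses of $u$ and of the iterates. Taking first $u'=2u$ and then $u'=u$ yields

$$m\le4L_u+\frac{4R^2}\eta,\qquad L_w\le L_u+\frac{R^2}{2\eta}+\frac{\eta m}2\le(1+2\eta)L_u+\frac{3R^2}\eta .$$

Choose $\eta=\epsilon/(8(\mathcal L^*+\epsilon))$ and $T=\lceil12R^2/(\eta\epsilon)\rceil$. By convexity, the average iterate has expected hinge loss at most $\mathcal L^*+\epsilon/2$.

Each term of $L_u$ lies in $[0,2R]$, so $\mathbb Ee^{L_u/(2R)}\le e^{T\mathcal L^*/R}$. Hence $L_u\le2T\mathcal L^*+2R\ln(2/\epsilon)$ with probability at least $1-\epsilon/2$. On this event $m=O(T(\mathcal L^*+\epsilon))$, because $R\ge\ln(2/\epsilon)$. If the number of updates exceeds this bound, stop and predict $0$. This adds at most $\epsilon/2$ to the expected loss.

Each example, including the test point, costs one evaluation per support vector. The budget is therefore

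$$O\big(T^2(\mathcal L^*+\epsilon)\big)=O\left(\frac{(\mathcal L^*+\epsilon)^3R^4}{\epsilon^4}\right).$$

For classification, run the same method with $\mathcal L^*+\epsilon$ in place of $\epsilon$. It has expected hinge loss at most $2\mathcal L^*+\epsilon$ and budget $O(R^4/(\mathcal L^*+\epsilon))$. Add a bias $b$ drawn uniformly from $[-1,1]$. For every $\hat y$ and $y$,

$$\Pr_b\{y(\hat y+b)\le0\}\le\ell(y\hat y)/2,$$

so the expected classification error is at most $\mathcal L^*+\epsilon/2$. ∎
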